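\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Learning from Quantum Data a Few Samples at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quantum PAC model of Heidari, Padakandla and Szpankowski, a learner uses labeled quantum states to select a nearly optimal measurement from a class. Their algorithm measures one sample at a time and uses order $\epsilon^{-2}N\log(N/\delta)$ samples for $N$ incompatible predictors. Later algorithms are logarithmic in $N$, but they measure many samples jointly. We improve the original bound, for every compatibility structure, using measurements on at most $k$ samples. For $N$ arbitrary predictors and $k\le\sqrt N$, our bound is $O(N\log(1/\delta)/(k\epsilon^2))$ in every dimension. We prove a matching lower bound against adaptive learners for $k$ up to a logarithmic factor below $\epsilon^{-2}$. We also show that, for small $\epsilon$, the dependence on $N$ changes from polynomial to logarithmic at the sharp threshold $k=\log N/(2\epsilon^2)$.
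\end{abstract}

\section{Introduction}

A classical training sample can be used to evaluate any number of predictors. A quantum sample is disturbed by the first evaluation. The cost of learning from quantum data therefore depends both on the predictors and on the measurements available to the learner.

Heidari, Padakandla and Szpankowski \cite{HPS} formalized this problem as quantum PAC (QPAC) learning. Their main theorem states that a class split into $m$ compatible subclasses of sizes $K_1,\dots,K_m$ can be learned from
\begin{equation}\label{eq:HPS}
\sum_{r=1}^m\Big\lceil\frac{8}{\epsilon^2}\log\frac{2mK_r}{\delta}\Big\rceil
\end{equation}
samples.

Later upper bounds fall into two groups. Those in the first group keep single-sample measurements and exploit further structure, such as fat-shattering dimension \cite{MP} or shadow norms \cite{HS}. Such learners can be suboptimal \cite{DM}. Those in the second group use collective measurements. Threshold search \cite{BO} gives a polylogarithmic dependence on the class size $N$. Chen, O'Donnell, Pelecanos and Wright \cite[App.~A]{COPW} reach the optimal rate $O(\epsilon^{-2}\log N)$ at constant confidence, and all $N$ risks can be estimated from $O(\epsilon^{-2}\log^2N)$ samples \cite{JHL,GPSTW}. These methods, like the weak-measurement method of \cite{Sinha}, measure at least order $\epsilon^{-2}$ samples jointly.

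This paper concerns the range between the two groups. Suppose a device stores $k$ labeled photons, measures them together, and then clears its quantum memory. How many photons does it need in order to learn?

Trade-offs of this kind are known for state tomography \cite{CLL,KLMR} and for Pauli observables \cite{CGY}. For general observables, \cite{CGZ} limits the gain from few-copy measurements when $\epsilon$ is below an instance-dependent threshold. At constant $\epsilon$, estimating $N$ observables from polylogarithmically many samples requires $k=\Omega(\log N)$ \cite{NTGK,Li}. We know of no earlier matching dimension-free trade-off for general measurement classes.

Our main result, Theorem~\ref{thm:upper}, replaces \eqref{eq:HPS}, for $k\le\sqrt m$, by
\[
O\Big(\frac1{\epsilon^2}\sum_{r=1}^m\min\Big\{1,\frac{K_r}{k}\Big\}\log\frac{1+K_r/k}{\delta}\Big).
\]
The $\log m$ term disappears already at $k=1$, and the cost of small subclasses falls in proportion to $1/k$. Theorem~\ref{thm:lower} gives a lower bound of the same form for every list of subclass sizes. Theorem~\ref{thm:threshold} determines, with its leading constant, the value of $k$ at which the rate of \cite{COPW} becomes attainable. That unrestricted rate is optimal, and we do not improve it.

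There are two difficulties. First, each measurement on a block of samples biases the later ones, and averaging over blocks does not remove a bias. We use weak measurements, as in \cite{Sinha,COPW}, but modify each observable in advance so that the bias cancels exactly. This lets $k$ samples serve $k^2$ incompatible predictors.

Second, a lower bound must cover adaptive, entangled measurements that probe many subclasses at once. We build the class from a free product of groups and prove that a measurement on $k$ samples has a budget of order $k$ to divide among the subclasses.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results, presents the algorithm, and then proves the lower bounds and the threshold.

\noindent\textbf{Preliminaries:}
Sample spaces are finite dimensional, logarithms are natural, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $(\cdot)_+$ for the positive part. The operator $B^{(l)}$ is $B$ acting on the $l$th tensor factor. The relative entropy is $\KL(A\|B)=\tr A(\log A-\log B)$, with the same notation for distributions.

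\section{The Learning Model with Bounded Joint Measurements}\label{sec:model}

We use the data model of \cite{HPS}. An unknown distribution $D$ generates a feature state $\rho_x$ on $H_X$ and a label $y$ in a finite set $\mathcal Y$. The learner receives $\rho^{\otimes n}$, where $\rho=\sum_{x,y}D(x,y)\rho_x\otimes|y\rangle\langle y|$.

The concept class $\cC$ consists of $N$ POVMs $\{M_{j,\hat y}:\hat y\in\mathcal Y\}$ on $H_X$, indexed by $j\in[N]$. They need not be sharp. For a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$, the risk of predictor $j$ is $\tr L_j\rho$, where
\[
L_j=\sum_{y,\hat y}\ell(y,\hat y)\,M_{j,\hat y}\otimes|y\rangle\langle y|,\qquad 0\le L_j\le I.
\]
Its excess risk is its risk minus the smallest risk in $\cC$.

\begin{example}\label{ex:planted}
Let $A_1,\dots,A_N$ be Hermitian unitaries in dimension $d$, with $\tr A_j=0$ and $\tr A_iA_j=0$ for $i\ne j$. Take labels $\pm1$, the $0$--$1$ loss, predictors $\{(I\pm A_j)/2\}$, and feature states $(I\pm A_j)/d$. Under $D_j$, a uniform sign $s$ selects the feature $(I+sA_j)/d$, and the label equals $s$ with probability $(1+\alpha)/2$. With $W_j=A_j\otimes\sum_yy|y\rangle\langle y|$, the sample state and loss operators are
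\[
\rho^{(j)}=\frac{I+\alpha W_j}{2d},\qquad L_i=\frac{I-W_i}{2}.
\]
Every predictor other than $j$ has excess risk $\alpha/2$.
\end{example}

\begin{definition}
A \emph{$k$-sample learner} works in rounds. In each round it takes a block of between $1$ and $k$ fresh samples, applies a POVM to it, and keeps only the classical outcome. The block size and the POVM may depend on earlier outcomes and on private randomness. The learner finally outputs a member of $\cC$.
\end{definition}

\begin{definition}
The sample complexity $n^{(k)}_{\cC}(\epsilon,\delta)$ is the least $n$ for which some $k$-sample learner always uses at most $n$ samples and, for every $D$, has excess risk at most $\epsilon$ with probability at least $1-\delta$.
\end{definition}

\subsection{QPAC learning is a special case}
A single block of unrestricted size gives the QPAC sample complexity $n_{\cC}$ of \cite{HPS}. The quantum empirical risk minimization (QERM) algorithm behind \eqref{eq:HPS} is a $1$-sample learner. Since $n_{\cC}\le n^{(k)}_{\cC}\le n^{(1)}_{\cC}$, each upper bound below also holds in the original model.

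\section{Quantum PAC Learning Results}\label{sec:results}

\begin{definition}
A subclass is \emph{compatible} if its members are classical post-processings of one POVM. A \emph{compatibility partition} splits $\cC$ into compatible subclasses $\cC_1,\dots,\cC_m$. With $K_r=|\cC_r|$ and $\kappa\ge1$, set
\[
\Psi_\kappa=\sum_{r=1}^m\min\Big\{1,\frac{K_r}{\kappa}\Big\}\log\frac{1+K_r/\kappa}{\delta}.
\]
\end{definition}

For sharp predictors, compatibility is the commutation condition of \cite{HPS}. The following is our main result.

\begin{theorem}\label{thm:upper}
Let $k\ge1$, $0<\epsilon<1$ and $0<\delta\le1/2$. For any compatibility partition of a finite class $\cC$, with $S=\sum_r\min\{K_r,k\}$,
\[
n^{(k)}_{\cC}(\epsilon,\delta)\le\frac{C}{\epsilon^2}\Big(\Psi_k+\sqrt S\,\log\frac1\delta\Big).
\]
If $k^2\le S$, and in particular if $k\le\sqrt m$, the bound is $O(\Psi_k/\epsilon^2)$.
\end{theorem}

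\begin{theorem}\label{thm:lower}
Let $K_1,\dots,K_m$ be positive integers with sum $N\ge2$. Let $0<\epsilon\le1/6$, $0<\delta\le1/16$, and
\begin{equation}\label{eq:range}
1\le k\le\max\Big\{\frac1{6\epsilon},\ \frac{c}{\epsilon^2\log(N/(\epsilon\delta))}\Big\}.
\end{equation}
There is a class of sharp binary predictors, with a compatibility partition of these sizes, for which
\[
n^{(k)}_{\cC}(\epsilon,\delta)\ge\frac{c}{\epsilon^2}\max\Big\{\Psi_{k+\log m},\ \frac mk\log\frac1\delta\Big\}.
\]
\end{theorem}

\begin{remark}
Take singleton subclasses. Under the conditions of Theorem~\ref{thm:lower} and for $k\le\sqrt N$, the two theorems give
\[
\sup_{|\cC|=N}n^{(k)}_{\cC}(\epsilon,\delta)=\Theta\Big(\frac{N}{k\epsilon^2}\log\frac1\delta\Big).
\]
At fixed $\delta$, this improves \eqref{eq:HPS} by a factor of order $k\log N$. For general sizes with $k^2\le S$, the two bounds match up to constants if $\log m=O(k)$, if all $K_r$ are bounded, or if all $K_r\ge(k+\log m)^2$.
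\end{remark}

Larger blocks eventually give exponential savings.

\begin{theorem}\label{thm:threshold}
Let $N\ge2$, $k\ge1$, $0<\epsilon\le1/6$ and $0<\delta\le1/16$.

(a) For each $\gamma\in(0,1)$ there is a constant $C_{\gamma,\delta}$ such that every class of $N$ predictors satisfies
\[
n^{(k)}_{\cC}(\epsilon,\delta)\le C_{\gamma,\delta}\,(k+\epsilon^{-2})\big\lceil Ne^{-2(1-\gamma)k\epsilon^2}\big\rceil .
\]

(b) If $\sqrt{k/2}\,\artanh(2\epsilon)<\sqrt{\log N}$, then some class of $N$ sharp binary predictors satisfies
\[
n^{(k)}_{\cC}(\epsilon,\delta)\ge c\exp\Big[\big(\sqrt{\log N}-\sqrt{k/2}\,\artanh(2\epsilon)\big)^2\Big].
\]
\end{theorem}

\begin{remark}
Fix $\delta$ and $\beta>0$. Let $N\to\infty$ and $\epsilon\to0$ with $\epsilon=N^{-o(1)}$, and put $k=\lceil\beta\log N/(2\epsilon^2)\rceil$. For $\beta>1$, every class is learnable from $O(\epsilon^{-2}\log N)$ samples. For $\beta<1$, the worst-case sample complexity lies between $N^{(1-\sqrt\beta)^2-o(1)}$ and $N^{1-\beta+o(1)}$.
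\end{remark}

\subsection{Block QERM algorithm and the proof of the main result}

\noindent\textbf{Naive Strategy:}
Measuring $s$ incompatible predictors separately takes $s$ samples to produce one unbiased estimate of each risk. We show that $\lceil\sqrt s\rceil$ samples suffice, with noise still of constant order. This is a quantitative form of multi-copy compatibility \cite{CHRST}. As with classical shadows \cite{HKP}, unbiasedness comes from inverting a known channel. Here that channel is the disturbance caused by the earlier measurements.

\begin{lem}\label{lem:joint}
Let $L_1,\dots,L_s$ be Hermitian with norm at most $1$. There is a POVM on $b=\lceil\sqrt s\rceil$ samples, with outcome $z\in\RR^s$, such that for every state $\rho$, every $j$ and every $\lambda\in\RR$,
\begin{equation}\label{eq:subg}
\EE\,e^{\lambda(z_j-\tr L_j\rho)}\le e^{4\lambda^2}.
\end{equation}
\end{lem}

\begin{IEEEproof}
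For Hermitian $B$, let $\Sigma(B)=\sum_{l=1}^bB^{(l)}$. The \emph{weak measurement} of $B$ has Kraus operators
\[
(8\pi s)^{-1/4}\exp\big(-(u-\Sigma(B))^2/(16s)\big),\qquad u\in\RR.
\]
Its outcome is distributed as a sharp measurement of $\Sigma(B)$ plus independent $\mathcal N(0,4s)$ noise. Averaging over the outcome multiplies the part of the state between eigenvalues $a,a'$ of $\Sigma(B)$ by $e^{-(a-a')^2/(32s)}$. This is the same channel as conjugation by $(e^{igB})^{\otimes b}$ with $g\sim\mathcal N(0,1/(16s))$.

Define $\Phi_B(O)=\EE\,e^{-igB}Oe^{igB}$, a contraction on Hermitian operators in operator norm. If $\|B\|\le2$, Taylor's formula and $\EE g=0$ give
\[
\|\Phi_B(O)-O\|\le\tfrac12\,\EE g^2\,\|[B,[B,O]]\|\le\frac{\|O\|}{2s}.
\]
We choose $B_1,\dots,B_s$ of norm at most $2$ recursively. Given the first $j-1$, let $\Theta_j=\Phi_{B_1}\circ\cdots\circ\Phi_{B_{j-1}}$, with $\Theta_1=\mathrm{id}$. Telescoping gives $\|\Theta_j-\mathrm{id}\|\le1/2$. Thus $\Theta_j$ is invertible, and $B_j=\Theta_j^{-1}(L_j)$ has norm at most $2$.

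Weakly measure $B_1,\dots,B_s$ in this order on the same block. If the outcomes are $u_1,\dots,u_s$, return $z_j=u_j/b$. Averaged over the earlier outcomes, the state before step $j$ is $\EE(U\rho U^\dagger)^{\otimes b}$, where $U=e^{ig_{j-1}B_{j-1}}\cdots e^{ig_1B_1}$ and the $g_i$ are independent. In this state, $\Sigma(B_j)/b$ has mean
\[
\EE\tr(B_jU\rho U^\dagger)=\tr\big(\Theta_j(B_j)\rho\big)=\tr L_j\rho .
\]
So $z_j$ is distributed as a variable in $[-2,2]$ with this mean, plus an independent centered Gaussian of variance $4s/b^2\le4$. Hoeffding's lemma gives \eqref{eq:subg}.
\end{IEEEproof}

\noindent\textbf{Shortlisting:}
The next lemma is the counting argument of median elimination \cite{EMM}. It allows arbitrary dependence between the estimates of different predictors.

\begin{lem}\label{lem:short}
Suppose each of $K$ risks is estimated by averaging $T$ independent variables satisfying \eqref{eq:subg}. Keep the $q\ge1$ predictors with the smallest estimates. If $T\ge64\eta^{-2}\log((1+K/q)/\gamma)$, then, with probability at least $1-\gamma$, some kept predictor has risk within $\eta$ of the best of the $K$.
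\end{lem}

\begin{IEEEproof}
By Chernoff's bound, an error of at least $\eta/2$ in a given direction has probability at most $p=e^{-T\eta^2/64}$. So the best predictor is overestimated by that much with probability at most $p$. By Markov's inequality, $q$ or more predictors are underestimated by that much with probability at most $Kp/q$. Outside these events, either the best predictor is kept, or some kept predictor is underestimated by less than $\eta/2$ and has an estimate no larger than that of the best. In both cases the claim holds.
\end{IEEEproof}

\noindent\textbf{Block QERM for General Classes:}
Algorithm~\ref{alg} first reduces each large subclass to $k$ candidates, using single-sample measurements. It then pools the candidates and halves the pool repeatedly.

\begin{algorithm}[h]
\caption{Block QERM}\label{alg}
\DontPrintSemicolon
\KwIn{Subclasses $\cC_1,\dots,\cC_m$, parameters $k,\epsilon,\delta$, and training samples.}
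\KwOut{A predictor in $\cC$.}
\For{each $r$ with $K_r>k$}{
Jointly measure the losses of $\cC_r$ on each of $\lceil256\epsilon^{-2}\log(2(1+K_r/k)/\delta)\rceil$ fresh samples.\;
Keep the $k$ members of $\cC_r$ with the smallest empirical losses.\;}
Let $\cS_0$ consist of these members and of all subclasses with $K_r\le k$.\;
\For{$t=0,1,\dots$ while $|\cS_t|>1$}{
Set $\eta_t=0.9^t\epsilon/20$, $\gamma_t=2^{-t-2}\delta$ and $T_t=\lceil64\eta_t^{-2}\log(4/\gamma_t)\rceil$.\;
Split $\cS_t$ into groups of size $k^2$ and at most one smaller group.\;
For each group, apply Lemma~\ref{lem:joint} to $T_t$ fresh blocks and average the outcomes.\;
Let $\cS_{t+1}$ be the $\lfloor|\cS_t|/2\rfloor$ members of $\cS_t$ with the smallest averages.\;}
\Return the remaining predictor.
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Every block has at most $k$ samples. Losses in $[0,1]$ satisfy \eqref{eq:subg}, so Lemma~\ref{lem:short} applies in the first loop. We need it only for a subclass containing an optimal predictor. Hence $\cS_0$ contains a predictor of excess risk at most $\epsilon/2$, except with probability $\delta/2$.

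In round $t$ of the second loop, $|\cS_t|/|\cS_{t+1}|\le3$. Conditionally on the past, the smallest risk in the pool rises by at most $\eta_t$, except with probability $\gamma_t$. Since $\sum_t\eta_t\le\epsilon/2$ and $\sum_t\gamma_t\le\delta/2$, the algorithm is correct.

The first loop uses at most $C\Psi_k/\epsilon^2$ samples. As $|\cS_t|\le2^{-t}S$, the second uses at most
\[
\sum_tT_t\Big(\frac{2^{-t}S}{k}+2\sqrt{2^{-t}S}\Big)\le\frac{C}{\epsilon^2}\Big(\frac Sk+\sqrt S\Big)\log\frac1\delta ,
\]
where the series converges because $0.81\sqrt2>1$. Finally, $(S/k)\log(1/\delta)\le\Psi_k$, and $\sqrt S\le S/k$ when $k^2\le S$.
\end{IEEEproof}

\subsection{A hard class and its uncertainty relation}\label{sec:hard}

\noindent\textbf{The class:}
Partition $[N]$ into sets $J_r$ of size $K_r$. Let $G_r=\mathbb Z_2^{K_r}$ have generators $g_j$, $j\in J_r$, and let $\Gamma=G_1*\cdots*G_m$ be the free product. A free product of finite groups is residually finite \cite{Gru}. Hence there are finite quotients $\Gamma_\nu$ of $\Gamma$ such that each $g\ne1$ has a nontrivial image for all large $\nu$.

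Let $A_j$ be left translation by $g_j$ on $H_X=\ell^2(\Gamma_\nu)$. For large $\nu$, these operators meet the conditions of Example~\ref{ex:planted}, and those within one $J_r$ commute. We use the resulting class. The map $g_j\mapsto W_j$ extends to a unitary representation $\pi$ of $\Gamma$. A nontrivial translation has no fixed point, so
\begin{equation}\label{eq:trace}
\tr\pi(g)=0\quad\text{for each fixed $g\ne1$ and all large $\nu$.}
\end{equation}

\noindent\textbf{One block:}
As in \cite{CCHL,CGY}, we compare each $\rho^{(j)}$ with $\rho^{(0)}=I/(2d)$. Any POVM on $b$ samples can be written as $(2d)^b\omega_v\,\mu(dv)$. Here $\omega_v$ is a density operator and $\mu$ is the law of the outcome $v$ under $\rho^{(0)}$. Writing $\EE_v$ for expectation under $\mu$, we have $\EE_v\omega_v=I/(2d)^b$.

Let $x$ be a uniform sign matrix with rows $l\in[b]$ and columns $j\in J_r$. For a state $\omega$, define
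\begin{equation}\label{eq:p}
p_r^\omega(x)=\tr\Big[\omega\bigotimes_{l=1}^b\prod_{j\in J_r}(I+x_{lj}W_j)\Big],\qquad p_r^v=p_r^{\omega_v}.
\end{equation}
Then $p_r^\omega\ge0$ and $\EE_xp_r^\omega=1$. By \eqref{eq:trace}, for large $\nu$ we also have $\EE_vp_r^v(x)=1$ for every $x$.

Let $\EE_l$ average over row $l$. The \emph{energy} of a density $p$ is
\[
\En(p)=\sum_{l=1}^b\EE_x\big(\sqrt p-\EE_l\sqrt p\big)^2=\sum_{l=1}^b\Big(1-\EE_x\big(\EE_l\sqrt p\big)^2\Big)\in[0,b].
\]
It is continuous, and it is convex because $(u,u')\mapsto\sqrt{uu'}$ is concave. A related Efron--Stein energy measures disturbance in \cite{COPW}. The next proof sorts reduced words by their first letter, a device familiar from Haagerup-type inequalities \cite{Haa}.

\begin{lem}\label{lem:budget}
For $\nu$ large enough, every POVM on $b\le k$ samples satisfies $\sum_{r=1}^m\EE_v\En(p_r^v)\le2b$.
\end{lem}

\begin{IEEEproof}
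First replace $\pi$ by the left regular representation on $\ell^2(\Gamma)$, and define $p_r$ by \eqref{eq:p} for a unit vector $\psi\in\ell^2(\Gamma)^{\otimes b}$. Let $\Pi_r$ project onto the reduced words whose first letter lies in $G_r\setminus\{1\}$. These sets are disjoint, so $\sum_r\Pi_r\le I$.

Each word is uniquely $hw$, where $h\in G_r$ and $w$ does not begin with a letter of $G_r$. The Fourier transform in $h$ turns translation by $g_j$, $j\in J_r$, into multiplication by the $j$th sign. It turns $I-\Pi_r$ into averaging over the signs. Thus $\psi$ becomes a Hilbert-space-valued function $\psi(x)$, with $p_r(x)=\|\psi(x)\|^2$. Since $\|\EE_l\psi\|\le\EE_l\|\psi\|$,
\[
\En(p_r)\le\sum_l\big(1-\EE_x\|\EE_l\psi\|^2\big)=\sum_l\|\Pi_r^{(l)}\psi\|^2 .
\]
Summing over $r$ gives $\sum_r\En(p_r)\le b$.

We now pass to finite dimension. The function $F(p_1,\dots,p_m)=\sum_r\En(p_r)$ is continuous and convex on a product of simplices that does not depend on $\nu$. By compactness, there are finitely many affine functions $a_i\le F$ with $F\le\max_ia_i+1/2$. By \eqref{eq:p}, $a_i$ is the expectation of a fixed self-adjoint element $h_i$ of the group algebra of $\Gamma^b$. The first part shows that $h_i\le bI$ in the regular representation.

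Let $H_i=\pi^{\otimes b}(h_i)$. Its norm is bounded uniformly in $\nu$. By \eqref{eq:trace}, each moment of $H_i$ under the normalized trace eventually equals the corresponding moment of $h_i$ at the identity vector of $\ell^2(\Gamma^b)$. So the spectral distribution of $H_i$ converges weakly to a measure supported in $(-\infty,b]$, and $(2d)^{-b}\tr(H_i-b)_+\to0$. For any POVM,
\[
\EE_vF(p_1^v,\dots,p_m^v)\le b+\tfrac12+\sum_i\EE_v\tr\omega_v(H_i-b)_+=b+\tfrac12+\sum_i\frac{\tr(H_i-b)_+}{(2d)^b}.
\]
For large $\nu$, this is at most $b+1\le2b$, simultaneously for all $b\le k$.
\end{IEEEproof}

Fix such a $\nu$. The class does not depend on $\alpha$, which we take in $(2\epsilon,1/2]$.

\noindent\textbf{Truncated likelihood ratios:}
For $j\in J_r$, put $Z_j(l)=\prod_{i\le l}(1+\alpha x_{ij})$. Under $\rho^{(j)}$, the outcome of a block has $\mu$-density
\[
\tr\omega_v(I+\alpha W_j)^{\otimes b}=\EE_x[p_r^v\,Z_j(b)].
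\]
So the outcome can be generated by giving the signs in column $j$ mean $\alpha$ and passing $x$ through the classical channel $p_r^v(x)\mu(dv)$.

Fix an interval $\mathcal I$ containing $1$. Let $\tilde Z_j$ be the final value of $Z_j(\cdot)$, stopped when it first leaves $\mathcal I$. This is the density of $x$ when the bias is switched off after that time. Define
\[
\Lambda_j(v)=\EE_x[p_r^v\tilde Z_j],\qquad\phi_j=\Lambda_j-1,
\]
so that $\EE_v\Lambda_j=1$. Let $\zeta$ be the probability, under the biased signs, that $Z_j$ leaves $\mathcal I$ within $k$ steps.

Fix a successful learner that uses at most $n$ samples, and include its private randomness at the start of its transcript. Let $P_j$ be the law of the transcript under $\rho^{(j)}$, and write $\EE_0$ for expectation under $P_0$. Let $V_j$ be the running product of $\Lambda_j$ over the blocks. It is a $P_0$-martingale, and its final value is the density of a law $\tilde P_j$. Coupling block by block shows that $P_j$ and $\tilde P_j$ are within $n\zeta$ in total variation.

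Let $F_r$ be the event that the output lies in $J_r$. Under $\rho^{(j)}$, only $j$ has excess risk at most $\epsilon$. Therefore
\begin{equation}\label{eq:success}
\tilde P_j(F_r^c)\le\delta+n\zeta,\qquad j\in J_r.
\end{equation}
Call $r$ \emph{ordinary} if $P_0(F_r)\le1/2$. At most one $r$ is not ordinary.

\subsection{Proof of the lower bound}

Take $\alpha=3\epsilon$, $\mathcal I=[1/2,2]$ and $\kappa=k+\log m$. Then $\Lambda_j\in[1/4,3]$. For each block set
\[
e_r=\EE_v\En(p_r^v)+b/m ,
\]
which is determined before the block is measured. The next lemma bounds the information gained about subclass $r$ in terms of $e_r$. It is modeled on the correlation arguments used in fingerprinting \cite{DSSUV}.

\begin{lem}\label{lem:corr}
Let $\phi=(\phi_j)_{j\in J_r}$. Then $\EE_v\phi_j^2\le16\alpha^2ke_r$ for $j\in J_r$. Moreover, for every real matrix $Q$ with $K_r$ rows,
\[
\EE_v\|Q^\top\phi\|^2\le C\alpha^2e_r\big(\|Q\|_F^2+\kappa\|Q\|^2\big).
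\]
\end{lem}

\begin{IEEEproof}
Write $\tilde Z_j=1+\alpha\sum_l\Xi_{lj}$. Here $\Xi_{lj}=x_{lj}Z_j(l-1)$ if column $j$ has not stopped before step $l$, and $\Xi_{lj}=0$ otherwise. For uniform $x$, the columns of $\Xi$ are independent martingale difference sequences, and $|\Xi_{lj}|\le2$.

Fix $v$, and let $p=p_r^v$ and $f=\sqrt p$. For any vector $a$, we have $\EE_l(\Xi a)_l=0$ and $\EE_l(\Xi a)_l^2\le4\|a\|^2$. Since $\EE_lf$ does not depend on row $l$,
\[
\langle a,\phi\rangle=\alpha\sum_l\EE_x\big[(f-\EE_lf)(f+\EE_lf)(\Xi a)_l\big].
\]
Cauchy--Schwarz and $\EE_x(\EE_lf)^2\le1$ give
\begin{equation}\label{eq:cs}
\langle a,\phi\rangle^2\le2\alpha^2\En(p)\big(\EE_x[p\,\|\Xi a\|^2]+4b\|a\|^2\big).
\end{equation}
Taking a coordinate vector proves the first claim.

For the second, normalize $\|Q\|=1$. For a unit vector $y\in\RR^b$, Hoeffding's lemma shows that $\xi=\Xi^\top y$ satisfies $\EE_xe^{\langle a,\xi\rangle}\le e^{2\|a\|^2}$. With $g$ a standard Gaussian vector,
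\[
\EE_xe^{\|Q^\top\xi\|^2/16}=\EE_g\EE_xe^{\langle Qg,\xi\rangle/\sqrt8}\le\EE_ge^{\|Qg\|^2/4}\le e^{\|Q\|_F^2/2}.
\]
The unit sphere of $\RR^b$ has a $1/2$-net of size at most $5^b$, so $\EE_xe^{\|\Xi Q\|^2/64}\le5^be^{\|Q\|_F^2/2}$. Put $\theta=32\|Q\|_F^2+64(b\log5+\log m)$. The inequality $u_+\le e^u$ yields $\EE_x(\|\Xi Q\|^2-\theta)_+\le64/m$.

In \eqref{eq:cs}, maximize over $a=Qa'$ with $\|a'\|=1$, and then average over $v$. Using $\En\le b$ and $\EE_vp_r^v(x)=1$, we obtain
\[
\EE_v\|Q^\top\phi\|^2\le2\alpha^2\big[(\theta+4b)\,\EE_v\En(p_r^v)+64b/m\big],
\]
which proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Both terms in the claimed maximum are at most $N\log(2/\delta)$, so we may assume $n\le2N/(\epsilon^2\delta)$.

We first check that $n\zeta\le\delta$. If $k\le1/(6\epsilon)$, then $(1\pm\alpha)^k\in[1/2,2]$ and $\zeta=0$. Otherwise the second bound in \eqref{eq:range} holds, and $k\alpha^2\le1/6$ for small $c$. Under the biased signs, the increments of $\log Z_j$ have mean in $[0,\alpha^2]$ and range at most $3\alpha$. Leaving $\mathcal I$ requires a deviation of more than $1/2$ from the mean. Hoeffding's maximal inequality gives $\zeta\le2e^{-1/(18k\alpha^2)}$, so $n\zeta\le\delta$ for small $c$.

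Let $U_r$ be the sum of $e_r$ over all blocks. Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:total}
\sum_rU_r\le3n .
\end{equation}
Fix an ordinary $r$ and write $K=K_r$. We bound $\EE_0U_r$ from below in two steps.

\noindent\textbf{Dependence on $\delta$:}
By \eqref{eq:success} and data processing, every $j\in J_r$ satisfies
\[
\KL(P_0\|\tilde P_j)\ge\tfrac12\log\tfrac1{2\delta}-\log2\ge\tfrac18\log\tfrac1\delta .
\]
Also $\phi_j-\log(1+\phi_j)\le4\phi_j^2$, so the chain rule gives $\KL(P_0\|\tilde P_j)\le4\,\EE_0\sum_{\text{blocks}}\EE_v\phi_j^2$. Average over $j\in J_r$ and apply both parts of Lemma~\ref{lem:corr}, the second with $Q=I/\sqrt K$. This yields
\begin{equation}\label{eq:conf}
\EE_0U_r\ge\frac{c}{\alpha^2}\max\Big\{\frac1k,\ \min\Big\{1,\frac K\kappa\Big\}\Big\}\log\frac1\delta .
\end{equation}

\noindent\textbf{Dependence on the subclass size:}
Let $R=K/\kappa$. We claim that, for absolute constants $c_1$ small and $R_0$ large,
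\begin{equation}\label{eq:size}
\EE_0U_r\ge u/16,\qquad u=c_1\alpha^{-2}\log R,\qquad\text{whenever }R\ge R_0 .
\end{equation}
Suppose not. Freeze each $V_j$, $j\in J_r$, when it first exceeds $\sqrt R$. Halt all of them before a block if their average exceeds $2$, or if that block would take the accumulated $e_r$ above $u$. Let $\hat V_j$ be the final values and $\bar V$ their average.

Before each block that is processed, set $w_j=V_j/K$ for unfrozen $j$, and $w_j=0$ otherwise. Then $\sum_jw_j\le2$ and $\kappa\max_jw_j\le R^{-1/2}$. The average of the stopped martingales has increment $\langle w,\phi\rangle$. The average of $V_j\log V_j$ has conditional expected increment
\[
\sum_jw_j\,\EE_v\Lambda_j\log\Lambda_j\le\sum_jw_j\,\EE_v\phi_j^2 .
\]
Apply Lemma~\ref{lem:corr} with $Q=w$ and with $Q=\mathrm{diag}(\sqrt{w_j})$, and sum over blocks:
\[
\EE_0(\bar V-1)^2\le Cc_1R^{-1/2}\log R,\qquad\frac1K\sum_j\EE_0\hat V_j\log\hat V_j\le Cc_1\log R .
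\]
Since $z\log z\ge-1$, suitable $c_1$ and $R_0$ give
\[
P_0\big(|\bar V-1|>\tfrac12\big)\le\tfrac1{16},\qquad\frac1K\sum_j\EE_0\big[\hat V_j\one\{\hat V_j>\sqrt R\}\big]\le\tfrac1{32}.
\]
Consider the event $E=F_r^c\cap\{U_r\le u\}\cap\{|\bar V-1|\le1/2\}$. By Markov's inequality, $P_0(E)\ge\frac12-\frac1{16}-\frac1{16}=\frac38$. On $E$ the process was never halted, so each $\hat V_j\le\sqrt R$ equals the full likelihood ratio of $\tilde P_j$. Hence
\[
2\delta\ge\frac1K\sum_j\tilde P_j(E)\ge\EE_0[\one_E\bar V]-\frac1{32}\ge\frac5{32}.
\]
This contradicts $\delta\le1/16$ and proves \eqref{eq:size}.

\noindent\textbf{Summing over subclasses:}
By \eqref{eq:conf} and \eqref{eq:size}, $\alpha^2\EE_0U_r$ is at least a constant times the $r$th term of $\Psi_\kappa$, and at least $ck^{-1}\log(1/\delta)$. By \eqref{eq:total}, this accounts for every ordinary subclass.

The terms of the one possible exception are at most $C\log(N/\delta)$. To cover them, choose $j$ that is output with $P_0$-probability at most $1/N$. Both relative entropies between $\rho^{(0)}$ and $\rho^{(j)}$ are at most $\alpha^2$. Data processing gives
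\[
n\alpha^2\ge\tfrac12\log\tfrac1\delta-\log2\ge\tfrac14\log\tfrac1\delta,\qquad n\alpha^2\ge(1-\delta)\log N-\log2 .
\]
Together these imply $n\alpha^2\ge c\log(N/\delta)$, which completes the proof.
\end{IEEEproof}

\subsection{Proof of the threshold}

Part (a) of Theorem~\ref{thm:threshold} rests on the selection method of \cite[App.~A]{COPW}. We do not claim the following lemma as new. Its constant matters here, so the Appendix gives a proof.

\begin{lem}\label{lem:select}
For any $s$ predictors, there is a POVM on $k$ samples that selects one of them with expected excess risk at most $\sqrt{\log s/(2k)}$, for every $\rho$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $\eta=\gamma/4$ and $s=\lfloor e^{2(1-2\eta)^2k\epsilon^2}\rfloor\ge\frac12e^{2(1-\gamma)k\epsilon^2}$. Split $\cC$ into $\lceil N/s\rceil$ groups of size at most $s$. Apply Lemma~\ref{lem:select} to each group $\lceil\eta^{-1}\log(2/\delta)\rceil$ times.

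In a group containing an optimal predictor, each run has expected excess risk at most $(1-2\eta)\epsilon$. By Markov's inequality, its excess risk is at most $(1-\eta)\epsilon$ with probability at least $\eta$. So some run achieves this, except with probability $\delta/2$. Apply Theorem~\ref{thm:upper} to the selected predictors, with singleton subclasses, block size $1$, accuracy $\eta\epsilon$ and failure probability $\delta/2$. The two stages use at most $C_{\gamma,\delta}(k+\epsilon^{-2})\lceil N/s\rceil$ samples.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(b)]
Use Section~\ref{sec:hard} with $m=N$ and $J_j=\{j\}$. Let $a=\artanh\alpha$ and $s=a\sqrt{k/2}$, with $\alpha>2\epsilon$ close enough to $2\epsilon$ that $s<\sqrt{\log N}$. Take $\mathcal I=[0,B]$, where $\log B=2s\sqrt{\log N}-s^2>s^2$.

Under the biased signs, the increments of $\log Z_j$ have range $2a$ and mean $a\tanh a-\log\cosh a\le a^2/2$. Hoeffding's maximal inequality gives
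\[
\zeta\le\exp\Big(-\frac{(\log B-s^2)^2}{4s^2}\Big)=e^{-(\sqrt{\log N}-s)^2}=\frac BN .
\]

Consider one block and one outcome. The function $h=\tilde Z_j-1$ satisfies $\EE_xh=0$, $|h|\le2B$ and $\EE_xh^2\le2B$. Let $f=\sqrt{p_j^v}$ and $f_0=f-\EE_xf$. The Efron--Stein inequality gives $\EE_xf_0^2\le\En(p_j^v)$. With $t=2B\,\En(p_j^v)$,
\[
|\phi_j|=\big|2(\EE_xf)\,\EE_x[f_0h]+\EE_x[f_0^2h]\big|\le2\sqrt t+t .
\]
Separating the cases $t\le1$ and $t>1$, we obtain
\begin{equation}\label{eq:hell}
(\sqrt{\Lambda_j}-1)^2\le\min\{\phi_j^2,|\phi_j|\}\le18B\,\En(p_j^v).
\end{equation}

At least $N/2$ indices are ordinary. By Lemma~\ref{lem:budget}, one such $j$ has $\EE_0\sum_{\text{blocks}}\EE_v\En(p_j^v)\le4n/N$. Stop $\sqrt{V_j}$ when it leaves $[1/2,2]$. Until then, by \eqref{eq:hell}, the conditional expected increment of $(\sqrt{V_j}-1)^2$ is
\[
\sqrt{V_j}\;\EE_v(\sqrt{\Lambda_j}-1)^2\le36B\,\EE_v\En(p_j^v).
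\]
The stopped square therefore has mean at most $144Bn/N$. So $\sqrt{V_j}$ leaves the interval with $P_0$-probability at most $576Bn/N$. If it does not leave, the final value of $V_j$ is at least $1/4$. By \eqref{eq:success},
\[
\frac1{16}+\frac{Bn}{N}\ge\tilde P_j(F_j^c)\ge\frac14\Big(\frac12-\frac{576Bn}{N}\Big).
\]
Thus $n\ge N/(2320B)=e^{(\sqrt{\log N}-s)^2}/2320$. Letting $\alpha\downarrow2\epsilon$ finishes the proof.
\end{IEEEproof}

\section{Conclusion}
Joint measurements on a few samples lower the dimension-free bound for QPAC learning. For $N$ arbitrary predictors, $k\le\sqrt N$ and $k$ in the range \eqref{eq:range}, the worst-case sample complexity is $\Theta(N\log(1/\delta)/(k\epsilon^2))$. For small $\epsilon$, logarithmic dependence on $N$ begins at $k=(1+o(1))\log N/(2\epsilon^2)$.

Three questions remain open. We do not know whether the $\sqrt S$ term in Theorem~\ref{thm:upper} is needed, or whether the shift by $\log m$ in Theorem~\ref{thm:lower} can be removed. Our bounds also do not match between the range \eqref{eq:range} and the threshold.

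\appendices
\section{Proof of Lemma~\ref{lem:select}}
The POVMs with $s$ outcomes form a compact convex set. The expected excess risk is affine in the POVM and continuous in $\rho$. By the minimax theorem and compactness, it suffices to meet the bound on average for each prior supported on finitely many full-rank states.

Fix such a prior, and let $J$ be a best predictor for the random state $\rho$. Put
\[
\sigma_j^t=\EE[\one\{J=j\}\rho^{\otimes t}],\qquad\sigma^t=\sum_j\sigma_j^t,\qquad\Delta_t=\sum_j\KL(\sigma_j^t\|\sigma^t).
\]
Then $\Delta_0\ge-\log s$, and $\Delta_k\le0$ by operator monotonicity of the logarithm. On $t$ samples, use the POVM of \cite{BT},
\[
E_j=\int_0^\infty(\sigma^t+u)^{-1}\sigma_j^t(\sigma^t+u)^{-1}\,du .
\]
Operator concavity of the logarithm gives, for every $\sigma'>0$,
\begin{equation}\label{eq:tangent}
\KL(\sigma_j^t\|\sigma')\ge\KL(\sigma_j^t\|\sigma^t)-\tr E_j(\sigma'-\sigma^t).
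\end{equation}

Let $\theta_{j1}=\tr L_j\rho$ and $\theta_{j0}=1-\theta_{j1}$. For $i\in\{0,1\}$, define $\sigma_{ji}=\EE[\one\{J=j\}\theta_{ji}\rho^{\otimes t}]$ and $\tau_{ji}=\EE[\theta_{ji}\rho^{\otimes t}]$. Measure sample $t+1$ with $\{I-L_j,L_j\}$. For any $c_0,c_1>0$, two applications of data processing give
\[
\KL(\sigma_j^{t+1}\|\sigma^{t+1})\ge\sum_i\KL(\sigma_{ji}\|\tau_{ji})\ge\sum_i(\tr\sigma_{ji})\log c_i+\KL\Big(\sigma_j^t\,\Big\|\sum_ic_i\tau_{ji}\Big).
\]
Set $p_i=\sum_j\tr\sigma_{ji}$ and $q_i=\sum_j\tr E_j\tau_{ji}$. Both are distributions on $\{0,1\}$, and $q_1-p_1$ is the average excess risk of the POVM. Summing over $j$ and using \eqref{eq:tangent},
\[
\Delta_{t+1}-\Delta_t\ge\sup_{c_0,c_1>0}\Big[1+\sum_i(p_i\log c_i-c_iq_i)\Big]=\KL(p\|q)\ge2(q_1-p_1)^2,
\]
where the last step is Pinsker's inequality. For some $t<k$, the left side is at most $(\log s)/k$. The POVM for this $t$ meets the bound.\hfill$\blacksquare$

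\begin{thebibliography}{99}
\bibitem{HPS} M. Heidari, A. Padakandla, and W. Szpankowski, ``A theoretical framework for learning from quantum data,'' \emph{ISIT}, 2021. arXiv:2107.06406.
\bibitem{MP} A. Magner and A. Padakandla, ``Fat shattering, joint measurability, and PAC learnability of POVM hypothesis classes,'' arXiv:2308.12304.
\bibitem{HS} M. Heidari and W. Szpankowski, ``New bounds on quantum sample complexity of measurement classes,'' \emph{ISIT}, 2024. arXiv:2408.12683.
\bibitem{DM} A. P. Das and A. Magner, ``Advantage of entangled learning rules in quantum measurement class learning,'' arXiv:2610.07328.
\bibitem{BO} C. B\u{a}descu and R. O'Donnell, ``Improved quantum data analysis,'' \emph{STOC}, 2021.
\bibitem{COPW} S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright, ``Online shadow tomography matching the classical bounds,'' arXiv:2607.29686.
\bibitem{JHL} F. G. Jeronimo, Q. Huang, and L. Liu, ``Dimension-free polylogarithmic quantum shadow tomography,'' arXiv:2608.06345.
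\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, ``Pretty good shadow tomography,'' arXiv:2610.06781.
\bibitem{Sinha} P. Sinha, ``Dimension independent and computationally efficient shadow tomography,'' \emph{STOC}, 2025.
\bibitem{CLL} S. Chen, J. Li, and A. Liu, ``An optimal tradeoff between entanglement and copy complexity for state tomography,'' arXiv:2402.16353.
\bibitem{KLMR} U. Keskin, J. Luo, M. Majid, and M. Radzihovsky, ``Tight lower bounds for state tomography with limited entanglement,'' arXiv:2609.05718.
\bibitem{CGY} S. Chen, W. Gong, and Q. Ye, ``Optimal tradeoffs for estimating Pauli observables,'' arXiv:2404.19105.
\bibitem{CGZ} Senrui Chen, W. Gong, and S. Zhou, ``Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach,'' arXiv:2602.04952.
\bibitem{NTGK} J. N\"oller, V. T. Tran, M. Gachechiladze, and R. Kueng, ``An infinite hierarchy of multi-copy quantum learning tasks,'' arXiv:2510.08070.
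\bibitem{Li} D. Li, ``The one and the many: Polynomial-time shadow tomography,'' arXiv:2612.32995.
\bibitem{CHRST} C. Carmeli, T. Heinosaari, D. Reitzner, J. Schultz, and A. Toigo, ``Quantum incompatibility in collective measurements,'' arXiv:1605.07551.
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, ``Predicting many properties of a quantum system from very few measurements,'' \emph{Nature Physics}, vol.~16, 2020.
\bibitem{EMM} E. Even-Dar, S. Mannor, and Y. Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{JMLR}, vol.~7, 2006.
\bibitem{Gru} K. W. Gruenberg, ``Residual properties of infinite soluble groups,'' \emph{Proc. London Math. Soc.} (3), vol.~7, 1957.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, ``Exponential separations between learning with and without quantum memory,'' \emph{FOCS}, 2021.
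\bibitem{Haa} U. Haagerup, ``An example of a non nuclear $C^*$-algebra, which has the metric approximation property,'' \emph{Invent. Math.}, vol.~50, 1979.
\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' \emph{FOCS}, 2015.
\bibitem{BT} S. Beigi and M. Tomamichel, ``Lower bounds on error exponents via a new quantum decoder,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\end{thebibliography}
\end{document}
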